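# A One-Inequality Proof of the Error Bound for Robust Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust multi-task regression, the parameter matrix is the sum of a low-rank part, shared among the tasks, and a sparse part, which accounts for the exceptions. Both parts can be estimated by penalized least squares. The basic guarantee for this estimator is a deterministic bound of Agarwal, Negahban and Wainwright, which Rossi states with restricted strong convexity required only on a cone. We give a short, self-contained proof of this stronger form. The idea is to count the inner product of the two estimation errors as part of the noise. A single inequality then places the error in the cone and controls its size, so that neither the cone lemma nor the curvature lemma of the earlier proof is needed. The argument covers every decomposable regularizer, approximate structure and non-zero tolerance, and it gives explicit constants.

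## 1. Introduction

Related learning tasks often have most of their structure in common, but not all of it. In linear regression, this suggests writing the matrix of parameters as a low-rank matrix plus a sparse one. The data only see the sum of the two, so an error in one component can cancel an error in the other. Controlling this cancellation is what separates the analysis of the model from that of the Lasso. We show that it costs one additional term in the usual Lasso argument.

### 1.1 Notations

For matrices in $\mathbb R^{d\times T}$, the Frobenius inner product is $\langle\cdot,\cdot\rangle$, and the Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. The singular values of $H$ are $\sigma_1(H)\ge\dots\ge\sigma_h(H)$, where $h=\min\{d,T\}$. The orthogonal projection of $H$ onto a subspace $\mathbb M$ is $H_{\mathbb M}$. The dual of a norm $\mathcal R$ is $\mathcal R^*$, and the adjoint of a linear operator $\mathcal X$ is $\mathcal X^*$. By Hölder's inequality we mean $|\langle G,H\rangle|\le\mathcal R^*(G)\mathcal R(H)$, including the case $|\langle G,H\rangle|\le\|G\|_{\rm op}\|H\|_*$.

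### 1.2 Model

We observe
$$Y=\mathcal X(\Theta^*+\Gamma^*)+W,$$
where $\mathcal X:\mathbb R^{d\times T}\to\mathbb R^{n\times T}$ is linear and $W$ is a noise matrix. In multi-task regression, $\mathcal X$ multiplies the $t$-th column of its argument by the design matrix $X^{(t)}$ of task $t$. Our proof applies to any $W$ and to any linear $\mathcal X$ with values in a Euclidean space. We think of $\Theta^*$ as nearly low-rank and of $\Gamma^*$ as nearly sparse, and we measure the quality of an estimate by
$$e^2(\hat\Theta,\hat\Gamma)=\|\hat\Theta-\Theta^*\|_F^2+\|\hat\Gamma-\Gamma^*\|_F^2 .$$

### 1.3 Related work

The bound we prove is Theorem 1 of [Agarwal et al. (2012)], in the form given in Theorem 2.5 of [Rossi (2023)]. The former assumes restricted strong convexity for all matrices, and the latter only on a cone. Rossi's proof follows that of Agarwal et al. and has three stages. A first lemma places the error in the cone, using results of [Recht et al. (2010)] and [Negahban et al. (2012)]. A second lemma converts curvature for the sum of the two errors into curvature for the pair. The main argument then starts again from the optimality of the estimator and combines the two lemmas.

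Later treatments address special cases or different hypotheses. Section 10.7 of [Wainwright (2019)] deduces the case of the identity operator and the $L_1$ penalty from a curvature bound and the general theory of decomposable regularizers. [Basu et al. (2019)] give explicit constants when the components are exactly low-rank and exactly sparse or group-sparse. [Yang and Ravikumar (2013)] allow any number of components under a structural incoherence assumption. [Thompson (2023)] studies random trace regression with corrupted labels. We know of no shorter proof of the general statement than the three-stage one.

The elementary estimates that we use come from this literature. The splitting of a matrix into blocks is from [Recht et al. (2010)]. Decomposability and the cone are from [Negahban et al. (2012)]. The use of the constraint and Hölder's inequality to bound the inner product of the two errors is from [Agarwal et al. (2012)]. Finally, reading both a cone condition and an error bound from one inequality is standard for the Lasso; see [Bickel et al. (2009)] and Chapter 6 of [Bühlmann and van de Geer (2011)].

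### 1.4 Contribution

Our contribution is to move the inner product of the two errors out of the curvature analysis and into the optimality inequality, where it is bounded together with the noise. The result is inequality (2.6), which has the form
$$\text{prediction error}+\text{cancellation between the two errors}\ \le\ \text{slack in the cone condition}.$$
The slack is therefore non-negative, so the error lies in the cone. On the cone, the left-hand side controls $e^2$ up to the tolerance term.

The table compares the two proofs.

| | Proof in [Rossi (2023)] | This proof |
|---|---|---|
| Cone lemma, with the dual of the combined penalty | needed | not needed |
| Curvature lemma for the pair | needed | not needed |
| Lemmas imported from other papers | two | none |
| Optimality and the bound on the noise | used twice | used once |
| Cone inequality to bound the penalty of the error | used twice | used once |
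| Rank and compatibility bounds | used twice | used once |

## 2. Bound on the estimation error

Sections 2.1 to 2.3 contain only the definitions needed to state the theorem. The whole proof is in Section 2.4.

### 2.1 Definition of the problem

Let $\mathcal R$ be a norm on $\mathbb R^{d\times T}$ and let $\kappa=\sup_{H\neq0}\|H\|_F/\mathcal R^*(H)$. Given $\lambda>0$ and $\mu,\alpha\ge0$, the estimator solves
$$\min_{\Theta,\Gamma}\ \frac12\|Y-\mathcal X(\Theta+\Gamma)\|_F^2+\lambda\|\Theta\|_*+\mu\mathcal R(\Gamma)\quad\text{s.t.}\quad \kappa\,\mathcal R^*(\Theta)\le\alpha. \tag{2.1}$$
We define
$$\mathcal Q(\Theta,\Gamma)=\|\Theta\|_*+\frac\mu\lambda\mathcal R(\Gamma),\qquad \Phi(\Delta)=\inf_{\Theta+\Gamma=\Delta}\mathcal Q(\Theta,\Gamma),$$
so that the penalty in (2.1) is $\lambda\mathcal Q$.

### 2.2 Decomposable regularizers

**Definition 2.1.** *The norm $\mathcal R$ is decomposable with respect to $(\mathbb M,\mathbb M^\perp)$ if $\mathcal R(G+H)=\mathcal R(G)+\mathcal R(H)$ whenever $G\in\mathbb M$ and $H\in\mathbb M^\perp$. Its compatibility constant is the smallest $\Psi\ge0$ such that $\mathcal R(G)\le\Psi\|G\|_F$ on $\mathbb M$.*

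Fix such a subspace $\mathbb M$, an integer $1\le r\le h$, and a full singular value decomposition $\Theta^*=U\Sigma V^\top$. For any matrix $H$, cut $U^\top HV$ into four blocks $H^{ij}$, with $H^{11}$ of size $r\times r$, and set
$$H_A=U\begin{bmatrix}H^{11}&H^{12}\\H^{21}&0\end{bmatrix}V^\top,\qquad H_B=U\begin{bmatrix}0&0\\0&H^{22}\end{bmatrix}V^\top .$$
Every pair $p=(\Theta,\Gamma)$ then splits as
$$p=p'+p'',\qquad p'=(\Theta_A,\Gamma_{\mathbb M}),\qquad p''=(\Theta_B,\Gamma_{\mathbb M^\perp}).$$
We write $z=(\Theta^*,\Gamma^*)$ for the true pair. Its approximation error is
$$a=\mathcal Q(z'')=\sum_{j=r+1}^h\sigma_j(\Theta^*)+\frac\mu\lambda\mathcal R(\Gamma^*_{\mathbb M^\perp}).$$

### 2.3 Restricted Strong Convexity

Consider the following set of pairs, which is customarily called a cone even when $a>0$:
$$\mathcal C=\big\{\delta=(\Delta^\Theta,\Delta^\Gamma)\ :\ \mathcal Q(\delta'')\le3\mathcal Q(\delta')+4a\big\}. \tag{2.2}$$

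**Definition 2.2.** *The operator $\mathcal X$ satisfies restricted strong convexity over $\mathcal C$, with curvature $\gamma>0$ and tolerance $\tau\ge0$, if for every $(\Delta^\Theta,\Delta^\Gamma)\in\mathcal C$ the sum $\Delta=\Delta^\Theta+\Delta^\Gamma$ satisfies*
$$\frac12\|\mathcal X(\Delta)\|_F^2\ge\frac\gamma2\|\Delta\|_F^2-\tau\,\Phi^2(\Delta). \tag{2.3}$$

These are the conditions used in the proof of [Rossi (2023)]; see equation (A.6) and the display preceding (2.14) there. The definitions printed in that report contain two misprints: its (2.7) exchanges $\mathbb M$ and $\mathbb M^\perp$ in the error terms, and its (2.8) omits the square on $\Phi$. Appendix A shows that the theorem would be false with either misprint left in place.

### 2.4 Main result for general regularizers

The bound consists of three terms:

- $\displaystyle\mathcal K_{\Theta^*}=\frac{\lambda^2r}{\gamma^2}+\frac\lambda\gamma\sum_{j=r+1}^h\sigma_j(\Theta^*)$, for the low-rank component;
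- $\displaystyle\mathcal K_{\Gamma^*}=\frac{\mu^2\Psi^2}{\gamma^2}+\frac\mu\gamma\mathcal R(\Gamma^*_{\mathbb M^\perp})$, for the sparse component;
- $\displaystyle\mathcal K_\tau=\frac\tau\gamma\,a^2$, for the tolerance.

**Theorem 2.1.** *Let $\mathcal R$ be decomposable with respect to $(\mathbb M,\mathbb M^\perp)$ and let $\kappa\mathcal R^*(\Theta^*)\le\alpha$. Assume that $\mathcal X$ satisfies restricted strong convexity over $\mathcal C$, with*
$$64\,\tau k\le\frac\gamma2,\qquad\text{where}\quad k=2r+\Big(\frac{\mu\Psi}{\lambda}\Big)^2, \tag{2.4}$$
*and that*
$$\lambda\ge2\|\mathcal X^*(W)\|_{\rm op},\qquad \mu\ge2\mathcal R^*(\mathcal X^*(W))+\frac{4\gamma\alpha}{\kappa}. \tag{2.5}$$
*Then every solution of (2.1) satisfies*
$$e^2(\hat\Theta,\hat\Gamma)\le72\,\mathcal K_{\Theta^*}+36\,\mathcal K_{\Gamma^*}+256\,\mathcal K_\tau .$$

**Remark.** Theorem 2.5 of [Rossi (2023)] assumes $128\tau r<\gamma/4$ and $64\tau(\mu\Psi/\lambda)^2<\gamma/4$, and adding these gives (2.4). It also assumes (2.5) with a factor $4$ instead of $2$ in front of the noise terms. Its conclusion is the same, with unspecified universal constants. Theorem 2.1 therefore contains it, as well as the version in which (2.3) is assumed for all matrices.

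**Proof.** Let $\hat z=(\hat\Theta,\hat\Gamma)$ and $\delta=\hat z-z=(\Delta^\Theta,\Delta^\Gamma)$. Write
$$\Delta=\Delta^\Theta+\Delta^\Gamma,\qquad u=\mathcal Q(\delta'),\qquad v=\mathcal Q(\delta''),\qquad \omega=|\langle\Delta^\Theta,\Delta^\Gamma\rangle|,\qquad N=\mathcal X^*(W).$$

*The inequality.* In the bases $U$ and $V$, the matrices $\Theta^*_A$ and $\Delta^\Theta_B$ occupy the two diagonal blocks, so their nuclear norms add. As $\mathcal R$ is decomposable, it follows that $\mathcal Q(z'+\delta'')=\mathcal Q(z')+v$. The triangle inequality, applied to $z=z'+z''$ and to $\hat z=(z'+\delta'')+\delta'+z''$, gives
$$\mathcal Q(z)-\mathcal Q(\hat z)\le\big(\mathcal Q(z')+a\big)-\big(\mathcal Q(z')+v-u-a\big)=u-v+2a .$$
Both $z$ and $\hat z$ are feasible. Hence $\mathcal R^*(\Delta^\Theta)\le2\alpha/\kappa$, and optimality gives
$$\|W-\mathcal X(\Delta)\|_F^2+2\lambda\mathcal Q(\hat z)\le\|W\|_F^2+2\lambda\mathcal Q(z).$$
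Expand the square and add $2\gamma\omega$ to both sides. By Hölder's inequality, then (2.5) and $\mathcal Q(\delta)\le u+v$,
$$
\begin{aligned}
\|\mathcal X(\Delta)\|_F^2+2\gamma\omega
&\le2\langle N,\Delta^\Theta\rangle+2\langle N,\Delta^\Gamma\rangle+2\gamma\omega+2\lambda(u-v+2a)\\
&\le2\|N\|_{\rm op}\|\Delta^\Theta\|_*+\Big(2\mathcal R^*(N)+\frac{4\gamma\alpha}\kappa\Big)\mathcal R(\Delta^\Gamma)+2\lambda(u-v+2a)\\
&\le\lambda(u+v)+2\lambda(u-v+2a).
\end{aligned}
$$
That is,
$$\boxed{\ \|\mathcal X(\Delta)\|_F^2+2\gamma\omega\le\lambda\,(3u+4a-v).\ } \tag{2.6}$$

*The conclusion.* The left-hand side of (2.6) is non-negative, so $v\le3u+4a$. Thus $\delta\in\mathcal C$ and $\Phi(\Delta)\le u+v\le4(u+a)$. By (2.3) and (2.6),
$$\gamma e^2\le\gamma\|\Delta\|_F^2+2\gamma\omega\le\|\mathcal X(\Delta)\|_F^2+2\gamma\omega+2\tau\Phi^2(\Delta)\le3\lambda u+4\lambda a+64\tau(u^2+a^2). \tag{2.7}$$
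The matrix $U^\top\Delta^\Theta_AV$ is supported on the union of $r$ rows and $r$ columns, so its rank is at most $2r$. Since orthogonal projections do not increase the Frobenius norm, Cauchy–Schwarz gives
$$u\le\sqrt{2r}\,\|\Delta^\Theta\|_F+\frac{\mu\Psi}\lambda\|\Delta^\Gamma\|_F\le\sqrt k\,e .$$
Therefore $64\tau u^2\le\gamma e^2/2$ by (2.4), and $3\lambda u\le3\lambda\sqrt k\,e\le\gamma e^2/4+9\lambda^2k/\gamma$. Substituting in (2.7) and rearranging,
$$e^2\le\frac{36\lambda^2k}{\gamma^2}+\frac{16\lambda a}{\gamma}+\frac{256\,\tau a^2}{\gamma}\le72\,\mathcal K_{\Theta^*}+36\,\mathcal K_{\Gamma^*}+256\,\mathcal K_\tau .\qquad\square$$

### 2.5 Application to Multi-Task Learning

Two regularizers are of particular interest for multi-task regression. The entrywise norm $\|\cdot\|_1$ models exceptional coefficients. Its dual is the largest absolute entry, and $\kappa=\sqrt{dT}$. The norm $\|\cdot\|_{2,1}$, which sums the Euclidean norms of the columns, models exceptional tasks. Its dual is the largest column norm, and $\kappa=\sqrt T$.

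**Corollary 2.1.1.** *Let $\Theta^*$ have rank at most $r$. Suppose that either $\mathcal R=\|\cdot\|_1$ and $\Gamma^*$ has $s$ non-zero entries, or $\mathcal R=\|\cdot\|_{2,1}$ and $\Gamma^*$ has $s$ non-zero columns. Let $\mathbb M$ consist of the matrices supported on these entries or columns. Under the remaining hypotheses of Theorem 2.1,*
$$e^2(\hat\Theta,\hat\Gamma)\le\frac{72\lambda^2r+36\mu^2s}{\gamma^2}.$$

**Proof.** The two norms are sums over entries and over columns respectively, so they are decomposable. Cauchy–Schwarz gives $\Psi\le\sqrt s$, and all the approximation terms vanish. $\square$

## 3. Discussion

The low-rank plus sparse bound follows from the Lasso argument, applied to pairs of matrices, once the term $2\gamma\omega$ is added to both sides of the optimality inequality. This also explains the form of the condition on $\mu$. The sparse penalty has to dominate two perturbations, the noise $\mathcal X^*(W)$ and the low-rank error $\gamma\Delta^\Theta$, and both are measured in the norm $\mathcal R^*$.

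The proof uses optimality only through a comparison with the true pair. The bound therefore holds for every feasible pair whose objective value is at most that of $(\Theta^*,\Gamma^*)$. As in the original theorem, restricted strong convexity is a hypothesis, and verifying it for random multi-task designs with few samples is a separate question.

## A. Appendix

This appendix is not used in the proof. It shows that both corrections mentioned in Section 2.3 are necessary.

### A.1 A two-task example

Take $d=T=n=2$, $r=1$, $\mathcal R=\|\cdot\|_1$ and $W=0$. Let $X^{(1)}=I$ and $X^{(2)}=\operatorname{diag}(1,0)$, so that $\mathcal X$ erases the $(2,2)$ entry. For $\lambda,t>0$, set
$$\Theta^*=\operatorname{diag}(\lambda,0),\qquad\Gamma^*=\operatorname{diag}(0,t),\qquad\mu=6\lambda,\qquad\alpha=2\lambda,\qquad\gamma=\tfrac1{36}.$$
Since $\kappa=2$, the true pair is feasible and the conditions on $\lambda$ and $\mu$ hold. Problem (2.1) has a solution because its objective is coercive. Every solution has $\hat\Gamma_{22}=0$, as this entry appears only in the penalty. Hence $e^2\ge t^2$.

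Suppose that a pair with sum $\Delta$ satisfies, for some $b\ge0$,
$$|\Delta^\Theta_{22}|+6\|\Delta^\Gamma\|_1\le3\|\Delta^\Theta_A\|_*+b. \tag{A.1}$$
Here $\Delta^\Theta_A=\mathcal X(\Delta)-\mathcal X(\Delta^\Gamma)$, so $\|\Delta^\Theta_A\|_*\le\sqrt2\|\mathcal X(\Delta)\|_F+\|\Delta^\Gamma\|_1$. Then (A.1) gives $|\Delta_{22}|\le3\sqrt2\|\mathcal X(\Delta)\|_F+b$, and so $\|\Delta\|_F\le6\|\mathcal X(\Delta)\|_F+b$. Multiply by $\|\Delta\|_F$, and use $6xy\le18x^2+y^2/2$ and $\|\Delta\|_F\le\Phi(\Delta)$. This yields
$$\frac12\|\mathcal X(\Delta)\|_F^2\ge\frac\gamma2\|\Delta\|_F^2-\frac b{36}\Phi(\Delta). \tag{A.2}$$

### A.2 The two misprints

*Exchanged subspaces.* Let $\mathbb M=\mathbb R^{2\times2}$, so that $a=0$. The cone with $\Delta^\Gamma_{\mathbb M}$ and $\Delta^\Gamma_{\mathbb M^\perp}$ exchanged is (A.1) with $b=0$. By (A.2), restricted strong convexity holds on it with $\tau=0$. The three terms of the bound do not depend on $t$, whereas $e^2\ge t^2$. The bound therefore fails for large $t$.

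*Missing square.* Let $\mathbb M=\{0\}$, so that $\Psi=0$ and $a=6t$. The cone (2.2) is (A.1) with $b=24t$. By (A.2), condition (2.3) with $\Phi$ in place of $\Phi^2$ holds with $\tau=t$, and the conditions on the tolerance hold for small $t$. As $\lambda\to0$, the terms $\mathcal K_{\Theta^*}$ and $\mathcal K_{\Gamma^*}$ tend to zero, while $\mathcal K_\tau=1296\,t^3$. A bound with universal constants would give $t^2\le Ct^3$ for all small $t$, which is false.
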